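\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\vep}{\varepsilon}
\newcommand{\out}{N_{\mathrm{out}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title[Exact rates for one-dimensional obstacle problems]{Exact convergence rates of two neural-network-based methods for one-dimensional obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhao, Hao and Hu solve the obstacle problem by minimizing an energy over two-layer networks with $N$ neurons, either enforcing the constraint exactly or using a penalty parameter $\vep$. We find the exact order of the $H^1$ error of global near-minimizers in one space dimension, for analytic data with a contact interval and a strictly positive contact force. For the $\mathrm{ReLU}^2$ activation the order is $N^{-8/5}$ for the first scheme, and $N^{-42/23}$ for the second with the best $\vep$, although the same networks approximate the solution with order $N^{-2}$. The loss occurs because nearly all neurons are spent on the contact set. We give the order for every $\mathrm{ReLU}^k$, $k\ge2$, and every small $\vep$, and show that a weighted exact penalty recovers the order of best approximation.
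\end{abstract}

\maketitle

\section{Introduction}
The obstacle problem asks for the function of least Dirichlet energy among those that lie above a given obstacle. Its solution splits the domain into a contact set, where it equals the obstacle, and a free region, where it solves a linear equation. The energy treats errors in these two regions differently. An error in the free region raises it quadratically. An error on the contact set works against the contact force and raises it linearly.

For finite elements, the linear term is handled by the arguments of Falk \cite{Falk} and of Mosco and Strang \cite{MS}; see also \cite{BHR}. Neural network solvers have been studied in \cite{ZHH,CSWL,KMM,HN}, among other places. Approximation by two-layer $\mathrm{ReLU}^k$ networks is well developed \cite{MSX,Siegel}, and in one dimension it is the theory of splines with free knots \cite{DL}. That theory describes the best network, however, and the best network need not be the one that the energy selects.

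This paper concerns the two schemes of Zhao, Hao and Hu \cite{ZHH}. Method 1 shifts the network until it clears the obstacle, and Method 2 adds a penalty with parameter $\vep$. For $\mathrm{ReLU}^2$ networks with $N$ neurons, those authors state $H^1$ approximation bounds of order $N^{-1/2}$ times a Barron norm. They note that this rate may not be optimal, and they point to the difficulty of reaching the global minimum in training. Two questions follow.
\begin{itemize}
\item How accurate are the two schemes if the global minimum is reached?
\item Do they then match the best network of the same size?
\end{itemize}

We answer both in one space dimension, with exact integration. We assume that the data are analytic, that the contact set contains an interval, and that the contact force is positive on the contact set. For $\mathrm{ReLU}^2$, the best network then has error of order $N^{-2}$, and the argument of \cite{Falk,MS} bounds the error of Method 1 by $CN^{-3/2}$. We prove that the true order is $N^{-8/5}$. For Method 2, with the penalty function given in \cite{ZHH}, we find the order for all large $N$ and small $\vep$. It is smallest at $\vep=N^{-56/23}$, where it is $N^{-42/23}$. So both schemes miss the best approximation by a power of $N$. We know of no earlier lower bound for these schemes beyond the best approximation error.

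The exponent $8/5$ can be guessed as follows. If $m$ neurons serve the free region and $N-m$ serve the contact set, the excess energy is about $m^{-4}+(N-m)^{-3}$. This is least for $m\approx N^{4/5}$, and the error in the free region is then $m^{-2}\approx N^{-8/5}$. The difficulty in a proof is that the squared error $N^{-16/5}$ is much smaller than the excess energy $N^{-3}$, so energy estimates that are sharp only up to constants do not suffice. We cancel the leading term by attaching a price to each knot. Prices for discrete resources go back to Everett \cite{Everett}, and our splicing argument is in the spirit of the duality gap estimates of \cite{AE}. The penalty layer of width $\sqrt\vep$ that appears in Method 2 is known from the asymptotic analysis in \cite{HRW}.

Section 2 describes the model and the networks. Section 3 proves the rates of the two schemes and of a modified scheme. Section 4 applies them to the one-dimensional example of \cite{ZHH}.

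\section{The model and neural networks}
\subsection{The obstacle problem}
Let $\Omega=(a,b)$ and fix an integer $k\ge2$. Let $u$ minimize
\[
J(v)=\int_\Omega\Big(\frac12|v'|^2-fv\Big)\dif x\qquad\text{over }\{v\in H_0^1(\Omega):v\ge\phi\}.
\]
As in \cite{ZHH}, the boundary condition will be imposed through a cutoff function $\zeta$. We put $\lambda=-\phi''-f$ and assume throughout:
\begin{itemize}
\item[(A)] The functions $f,\phi,\zeta$ are real analytic on $[a,b]$. We have $\phi(a),\phi(b)<0$, and $\zeta$ is positive in $\Omega$ with simple zeros at $a$ and $b$. The contact set $\{u=\phi\}$ has nonempty interior, and $\lambda>0$ on $\{u=\phi\}$.
\end{itemize}
It is classical that $u\in W^{2,\infty}(\Omega)$ and that $-u''=f$ where $u>\phi$ \cite[Chapter 1]{Friedman}. Positive constants $c,C$ depend only on $k$ and the data in (A), and $X\asymp Y$ means $cY\le X\le CY$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

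\begin{lem}\label{structure}
The contact set has finitely many components. Let $I$ be the union of those that are not points. Then $-u''-f=\lambda\mathbf 1_I$, and $u/\zeta$ is analytic on the closure of each component of $I$ and of $\Omega\setminus I$. There are nondegenerate compact intervals $K_0\subset\Omega\cap\{u>\phi\}$ and $K_1\subset I$ on which $(u/\zeta)^{(k+1)}$ has no zero.
\end{lem}
\begin{proof}
We have $(u-\phi)''=\lambda\mathbf 1_{\{u>\phi\}}$ almost everywhere. Finitely many intervals on which $\lambda>0$ cover the contact set. On each of them $u-\phi$ is convex and nonnegative, so its zero set is connected. The equation for $u$ follows, and so does the analyticity, because the zeros of $\zeta$ are simple.

If $u/\zeta$ were a polynomial $p$ on a component of $I$, then $\phi=\zeta p$ on $[a,b]$, contradicting $\phi(a)<0$. If $u/\zeta=p$ on $(a,\min I)$, then $-(\zeta p)''=f$ on $[a,b]$. The function $u-\zeta p$ would vanish near $a$ and have second derivative $-\lambda\mathbf 1_I$, so it could not vanish at $b$. These two contradictions give $K_1$ and $K_0$.
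\end{proof}

Integration by parts now gives, for $v\in H_0^1(\Omega)$,
\begin{equation}\label{identity}
J(v)-J(u)=\frac12\|v'-u'\|^2+\int_I\lambda(v-\phi)\dif x .
\end{equation}

\subsection{Neural network discretization}
Let $\Sigma_N$ be the set of networks
\[
U(x)=c_0+\sum_{i=1}^Nc_i(\omega_ix+d_i)_+^k
\]
with arbitrary real parameters. A neuron with $\omega_i\ne0$ has the breakpoint $-d_i/\omega_i$. We denote by $\out$ the number of neurons that do not have a breakpoint in $I$.

By a \emph{spline} we mean a piecewise polynomial of degree at most $k$, possibly discontinuous. Knots are always counted with multiplicity: a point counts $k+1-j$ times if $j$ is the lowest order of a derivative that jumps there. Thus a discontinuity counts $k+1$ times and a corner counts $k$ times. A network is a spline whose knots are simple and lie at breakpoints.

\begin{lem}\label{closure}
A continuous spline $S$ with at most $N-k$ knots in $\Omega$ is the $H^1(\Omega)$ limit of networks $U\in\Sigma_N$ with $U\ge S$.
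\end{lem}
\begin{proof}
A knot $y$ of multiplicity $\nu\le k$ contributes a combination of $(x-y)_+^j$, $k-\nu<j\le k$. These are multiples of derivatives of $(x-y)_+^k$ in $y$, and they are $H^1$ limits of difference quotients that use the same $\nu$ neurons. The polynomial part of $S$ needs $c_0$ and $k$ neurons with breakpoints to the left of $a$. To get $U\ge S$, add the uniform error to $c_0$.
\end{proof}

We use the following facts from \cite[Chapter 5]{DL}. The B-splines $M_j$ with knots $t_j,\dots,t_{j+k+1}$ are nonnegative and sum to one. If $S=\sum c_jM_j$, then
\[
|c_j|\le \frac{C}{t_{j+k+1}-t_j}\int_{t_j}^{t_{j+k+1}}|S|\dif x,
\]
where $C$ depends only on $k$. Away from the knots, $S'(x)$ is a convex combination of the numbers $k(c_j-c_{j-1})/(t_{j+k}-t_j)$ with $t_j<x<t_{j+k}$.

\begin{lem}\label{inverse}
Let $i\in\{0,1\}$. If a spline $S$ has at most $k+1-i$ knots in $(x-r,x+r)$ and $x$ is not a knot, then
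$|S^{(i)}(x)|\le Cr^{-1-i}\int_{x-r}^{x+r}|S|$.
\end{lem}
\begin{proof}
Expand $S$ in B-splines on $[x-r,x+r]$, with knots of multiplicity $k+1$ at the ends. If $t_j<x<t_{j+k+1-i}$, then one of these two knots is an endpoint, so their distance is at least $r$. The facts above give the estimate.
\end{proof}

\section{Convergence rates of the two schemes}
\subsection{Scheme setup}
Method 1 of \cite{ZHH} minimizes $J\big((U+\delta_U)\zeta\big)$ over $U\in\Sigma_N$, where $\delta_U=\sup_\Omega(\phi/\zeta-U)^+$. Method 2 minimizes $J_\vep(\zeta U)$, where
\[
J_\vep(v)=J(v)+\int_\Omega B_\vep(\phi-v)\dif x,\qquad B_\vep(s)=\int_0^s\beta_1(\xi/\vep)\dif\xi .
\]
We use the function $\beta_1$ given there, which equals $0$ for $s\le0$, $s^2/4$ for $0\le s\le2$, and $s-1$ for $s\ge2$.

Set $B_0(s)=0$ for $s\le0$ and $B_0(s)=+\infty$ for $s>0$. Since $U+\delta_U\in\Sigma_N$, the outputs of Method 1 are exactly the functions $\zeta U\ge\phi$ with $U\in\Sigma_N$. Hence Method 1 is the case $\vep=0$. From now on $N\ge N_*$ and $0\le\vep\le\vep_0$, where $N_*$ is large and $\vep_0$ is small, depending only on $k$ and the data. Define
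\begin{equation}\label{m}
m=\min\Big\{N,\ \big(N^{k+2}+\vep N^{2k+3}\big)^{\frac1{2k+1}}\Big\}.
\end{equation}
The set $\Sigma_N$ is not closed, so we allow a tolerance. We call $v=\zeta U$, $U\in\Sigma_N$, a \emph{near-minimizer} if
\begin{equation}\label{near}
J_\vep(v)\le\inf_{V\in\Sigma_N}J_\vep(\zeta V)+m^{-2k}.
\end{equation}
This covers every global minimizer and the tail of every minimizing sequence.

\subsubsection{Splitting the energy}
On $I$, let $w>0$ solve $\beta_1(w)=\lambda$. Then $w$ is continuous and piecewise analytic, because $\lambda-1$ vanishes identically or has finitely many zeros. For $\vep>0$, let $W$ be the continuous function that equals $w/\zeta$ on $I$, vanishes at distance at least $\sqrt\vep$ from $I$, and is linear on the intervals in between. Put
\[
g=u/\zeta-\vep W,\qquad\text{with }g=u/\zeta\text{ if }\vep=0.
\]
The sets $I$ and $\Omega\setminus I$ split into a bounded number of intervals, called \emph{pieces}, on which $g$ is smooth and $|g^{(k+1)}|\le C$. The pieces of $I$ do not depend on $\vep$, and we shrink $K_1$ so that it lies in one of them. For small $\vep_0$ we have $g=u/\zeta$ on $K_0$ and $|g^{(k+1)}|\ge c$ on $K_0\cup K_1$. In the layers of width $\sqrt\vep$ we have $|\vep W'|\le C\sqrt\vep$ and $\phi-\zeta g\le C\vep$. Hence
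\begin{equation}\label{layer}
\|(\zeta g-u)'\|^2+\int_{\Omega\setminus I}B_\vep(\phi-\zeta g)\dif x\le C\vep^{3/2}.
\end{equation}

By \eqref{identity}, $J_\vep(\zeta S)$ differs by a constant independent of $S$ from
\begin{equation}\label{split}
\mathcal E(S)=\frac12\|(\zeta S-u)'\|^2+Q(S)+\int_{\Omega\setminus I}B_\vep(\phi-\zeta S)\dif x.
\end{equation}
Here $Q(S)=Q(S;I)$, where
\[
Q(S;K)=\int_KP(x,S-g)\dif x,\qquad P(x,e)=\int_0^{\zeta(x)e}\big[\beta_1(w)-\beta_1(w-s/\vep)\big]\dif s.
\]
For $\vep=0$ we set $P=\lambda\zeta e$ if $e\ge0$ and $P=+\infty$ if $e<0$. By Lemma \ref{closure}, a near-minimizer satisfies
\begin{equation}\label{compare}
\mathcal E(U)\le\mathcal E(S)+m^{-2k}
\end{equation}
for every continuous spline $S$ with at most $N-k$ knots.

Let $\Phi(e)=e^2/(\vep+e^+)$. For $\vep=0$ this means $\Phi(e)=e$ if $e\ge0$ and $\Phi(e)=+\infty$ otherwise. Since $w$ stays in a compact subset of $(0,\infty)$, we have $|\beta_1(w)-\beta_1(w-s)|\asymp|s|/(1+s^+)$. The following properties therefore hold uniformly in $\vep$.
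\begin{itemize}
\item[(P1)] $P(x,e)\asymp\Phi(e)$. Both are nonincreasing for $e\le0$ and nondecreasing for $e\ge0$.
\item[(P2)] $\Phi$ is convex on $[0,\infty)$, $\Phi(e)\ge\Phi(|e|)$, and $L\Phi(s)\le\Phi(Ls)\le L^2\Phi(s)$ for $s\ge0$, $L\ge1$. In particular, $|e|\le A+A\Phi(e)/\Phi(A)$ for $A>0$.
\item[(P3)] $P(x,e+s)\le P(x,e)+Cs\,\Phi(A)/A$ if $s\ge0$, $A>0$ and $e+s\le A$.
\end{itemize}

\subsubsection{Polynomial estimates}
\begin{lem}\label{poly}
\textup{(a)} On an interval of length $r$ in a piece, there is a polynomial $T$ of degree at most $k$ that equals $g$ at both ends and satisfies $0\le T-g\le Cr^{k+1}$ and $|T'-g'|\le Cr^k$. We call it the upper interpolant. There is also a lower interpolant, with $0\le g-T\le Cr^{k+1}$.

\textup{(b)} If a spline $S$ has at most $j$ knots in the interior of $K\in\{K_0,K_1\}$, then $\int_K|(S-g)^{(i)}|\ge c(j+1)^{i-k-1}$ for $i=0,1$.

\textup{(c)} Let $K\subset K'$ be intervals in a piece, with $|K|=r$ and $|K'|\le Lr$. For every polynomial $p$ of degree at most $k$,
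\[
|p-g|+r|p'-g'|\le C_L\Big(r^{k+1}+\frac1r\int_K|p-g|\Big)\quad\text{on }K'.
\]

\textup{(d)} In the situation of Lemma \ref{inverse}, if $(x-r,x+r)$ lies in a piece, then
\[
r^i|(S-g)^{(i)}(x)|\le C\Big(r^{k+1}+\frac1r\int_{x-r}^{x+r}|S-g|\Big).
\]
\end{lem}
\begin{proof}
(a) On $[y,y+r]$, interpolate $g$ at $k+1$ equally spaced points, including the ends. The error is at most $Cr^{k-1}(x-y)(y+r-x)$, and the error of the derivative is at most $Cr^k$. Add or subtract this quadratic.

(b) Divide $K$ into $2j+2$ intervals of equal length $r$. At least $j+1$ have no interior knot. On such an interval, let $\psi\ge0$ be a rescaled copy of a fixed bump function. Then
\[
cr\le\Big|\int g^{(k+1)}\psi\Big|=\Big|\int(S-g)^{(i)}\psi^{(k+1-i)}\Big|\le Cr^{i-k-1}\int|(S-g)^{(i)}|.
\]
Sum over these intervals.

(c), (d) Replace $g$ by its Taylor polynomial of degree $k$. Then use the equivalence of norms on polynomials for (c), and Lemma \ref{inverse} for (d).
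\end{proof}

Let $N_0$ be the number of knots of $U\in\Sigma_N$ in $K_0$. On $K_0$ we have $U-g=(\zeta U-u)/\zeta$, so part (b) and Poincar\'e's inequality give
\begin{equation}\label{saturation}
\|(\zeta U-u)'\|\ge c(N_0+1)^{-k},\qquad \|\zeta U-u\|_{L^1(\Omega)}\ge c(N_0+1)^{-k-1}.
\end{equation}
Note that $N_0\le\out\le N$. Conversely, take $\vep=0$ and use upper interpolants on $\lfloor cN\rfloor$ equal parts of each piece. With Lemma \ref{closure}, we obtain the order of best approximation:
\begin{equation}\label{best}
\inf_{U\in\Sigma_N}\|\zeta U-u\|_{H^1(\Omega)}\asymp\inf_{U\in\Sigma_N,\ \zeta U\ge\phi}\|\zeta U-u\|_{H^1(\Omega)}\asymp N^{-k}.
\end{equation}

\subsection{The price of a knot}\label{price}
We first study the term $Q$ alone. In this subsection splines are defined on $I$, and $\#S$ is the number of knots interior to the pieces of $I$. Let $G(j)=\inf\{Q(S):\#S\le j\}$ for integers $j\ge0$. Then
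\begin{equation}\label{G}
G(j)\asymp\Phi\big((j+1)^{-k-1}\big).
\end{equation}
The upper bound comes from upper interpolants. The lower bound comes from Lemma \ref{poly}(b) on $K_1$, (P1), (P2) and Jensen's inequality.

Fix a large integer $n$, and write $h=1/n$ and $\eta=h^{k+1}$.

\begin{lem}\label{lemprice}
There is $t\asymp h\Phi(\eta)$ such that $\Lambda=\min_{j\ge0}\{G(j)+tj\}$ is attained at integers $j_-$ and $j_+$ with $j_-\le n\le j_+$.
\end{lem}
\begin{proof}
The function $t\mapsto\min_j\{G(j)+t(j-n)\}$ is concave and locally piecewise linear on $(0,\infty)$. Its one-sided slopes have the form $j-n$, where $j$ attains the minimum. For large $t$ this $j$ is zero. As $t\to0$ it tends to infinity, because $G>0$ and $G(j)\to0$. So the function has a maximum point $t$, and the one-sided slopes there give $j_\pm$.

Write $n$ as a convex combination of $j_\pm$. The same combination of $G(j_\pm)$ equals $\Lambda-tn$. The right side of \eqref{G} is convex in $j$, so $\Lambda-tn\ge c\Phi(\eta)$. Therefore
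\[
G(j)\ge c\Phi(\eta)+t(n-j)\qquad\text{for all }j.
\]
Taking $j=\lfloor n/2\rfloor$ gives $t\le Ch\Phi(\eta)$. By (P2), $G(Ln)\le CL^{-k-1}\Phi(\eta)$. Taking $j=Ln$ with a large fixed integer $L$ gives $t\ge ch\Phi(\eta)$.
\end{proof}

We call $t$ the price of a knot. Every spline $S$ on $I$ satisfies
\begin{equation}\label{dual}
\mathcal L(S):=Q(S)+t\,\#S\ge\Lambda .
\end{equation}
We shall construct a continuous spline that nearly attains this bound, has about $n$ knots, and has a small $H^1$ error. Since $Q$ does not control derivatives, we must deal with clusters of knots.

The tool is the following construction. Let $p,q$ be polynomials of degree at most $k$, and let $y_0<\dots<y_k$ be equally spaced. There is a unique expansion $q-p=\sum c_i(x-y_i)^k$. The \emph{join}
\begin{equation}\label{join}
R=p+\sum_{i=0}^kc_i(x-y_i)_+^k
\end{equation}
has at most $k+1$ knots, equals $p$ for $x\le y_0$, and equals $q$ for $x\ge y_k$. By scaling, $|c_i|\le C(y_k-y_0)^{-k}\max_{[y_0,y_k]}|q-p|$.

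\begin{lem}\label{repair}
Let $D=(\alpha-r,\alpha'+r)$ lie in a piece of $I$, with $0\le\alpha'-\alpha\le Lr$. Let $S$ be a spline with $Q(S)<\infty$ and at least $k+2$ knots in $[\alpha,\alpha']$. Suppose that on $D\setminus[\alpha,\alpha']$ there are no knots and $|S-g|\le A$, where $A\ge r^{k+1}$. Then $S$ can be changed on $D$ into a spline $\tilde S$, continuous on $D$, such that $\#\tilde S\le\#S$,
\begin{gather*}
|\tilde S-g|+r|(\tilde S-g)'|\le C_LA\quad\text{on }D,\\
Q(\tilde S)\le Q(S)-Q(S;[\alpha,\alpha'])+C_Lr\Phi(A).
\end{gather*}
\end{lem}
\begin{proof}
Let $p$ and $q$ be the polynomials that give $S$ on the two outer intervals. By Lemma \ref{poly}(c), $|p-g|+r|p'-g'|\le C_LA$ on $D$, and the same holds for $q$. Take equally spaced points $\alpha-r=y_0<\dots<y_{k+1}=\alpha'+r$, and form the join \eqref{join}. On $D$,
\[
|R-g|\le C_LA,\quad|R-p|\le C_LA\Big(\frac{x-y_0}r\Big)^k,\quad|R-q|\le C_LA\Big(\frac{y_{k+1}-x}r\Big)^k.
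\]
The B-spline $M$ with knots $y_0,\dots,y_{k+1}$ satisfies $M\ge c_L(\operatorname{dist}(x,\partial D)/r)^k$ on $D$. So for a large constant $C_L'$, the spline $\tilde S=R+C_L'AM$ satisfies $\tilde S\ge S$ on the outer intervals and $\tilde S\ge g$ on $[\alpha,\alpha']$. It replaces the old knots in $D$ by at most $k+2$ simple knots, and it obeys the stated pointwise bounds. By (P1), $P(x,\tilde S-g)$ is at most $P(x,S-g)+C_L\Phi(A)$ on the outer intervals and at most $C_L\Phi(A)$ on $[\alpha,\alpha']$.
\end{proof}

\begin{lem}\label{local}
For $0<\theta<1$ there is a spline $S$ with $\#S\le n+C$ and $Q(S)\le\Lambda-tn+Ct$, such that in each piece of $I$:
\begin{enumerate}
\item[(i)] $S=g$ at the ends, and no knot is closer than $h$ to an end;
\item[(ii)] every interval of length $h$ contains at most $C_0$ knots;
\item[(iii)] $\int_K|S-g|\le C\theta h\eta$ for every interval $K$ of length $\theta h$.
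\end{enumerate}
The constant $C$ and the integer $C_0$ do not depend on $\theta$.
\end{lem}
\begin{proof}
Choose splines $S^\pm$ with $\#S^\pm\le j_\pm$ and $Q(S^\pm)\le G(j_\pm)+\theta t$. Then $\mathcal L(S^\pm)\le\Lambda+\theta t$, and \eqref{dual} forces $\#S^\pm=j_\pm$. In Steps 1 and 2, $S$ denotes either of them and $e=S-g$. We fix a point $x$ at distance at least $h$ from the ends of its piece, and write $D_r=(x-r,x+r)$.

\noindent\textbf{Step 1:} Replace $S$ on $D_h$ by the upper interpolant. This removes the knots in $D_h$ and adds at most $2k+2$. The new contribution of $D_h$ to $Q$ is at most $Ch\Phi(\eta)\le Ct$. Applying \eqref{dual} to the new spline shows that $S$ has at most $C$ knots in $D_h$ and that $Q(S;D_h)\le Ct$. By (P2), $\int_{D_h}|e|\le Ch\eta$.

\noindent\textbf{Step 2:} Let $\theta h\le r'<r\le h$, and suppose that no knot $y$ satisfies $r'<|y-x|<r$. We claim that
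\begin{equation}\label{chain}
\int_{D_r}|e|\le Lr\eta\quad\Longrightarrow\quad\int_{D_{r'}}|e|\le C_Lr'\eta .
\end{equation}
This is clear if $r'\ge r/2$, so let $r'<r/2$. If $D_r$ contains at most $k+1$ knots, then Lemma \ref{poly}(d) with radius $r/2$ gives $|e|\le C_L\eta$ on $D_{r'}$.

Otherwise $\overline{D_{r'}}$ contains at least $k+2$ knots. Lemma \ref{poly}(c) gives $|e|\le C_L\eta$ on $D_r\setminus\overline{D_{r'}}$, so Lemma \ref{repair} applies on $D_{2r'}$. The resulting spline satisfies \eqref{dual}, and hence
\[
Q(S;D_{r'})\le\theta t+C_Lr'\Phi(\eta)\le C_Lr'\Phi(\eta).
\]
Now (P2) proves \eqref{chain}.

We pass from radius $h$ to radius $\theta h$ through the distances from $x$ to the knots. By Step 1, this uses \eqref{chain} a bounded number of times. Thus $\int_{D_{\theta h}}|e|\le C\theta h\eta$.

\noindent\textbf{Step 3:} For $y$ not a knot of $S^\pm$, let $S_y$ equal $S^+$ to the left of $y$ and $S^-$ to the right. Let $\bar S_y$ be the opposite combination. Then
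\[
\mathcal L(S_y)+\mathcal L(\bar S_y)\le\mathcal L(S^+)+\mathcal L(S^-)+(2k+2)t.
\]
Since $\mathcal L(\bar S_y)\ge\Lambda$, we get $\mathcal L(S_y)\le\Lambda+Ct$. As $y$ crosses $\Omega$, the number of knots of $S_y$ other than $y$ goes from $j_-$ to $j_+$ in steps of size at most $k+1$. So some $y$ has $|\#S_y-n|\le2k+2$, and then $Q(S_y)\le\Lambda-tn+Ct$.

Finally, replace $S_y$ by the upper interpolant on the interval of length $h$ at each end of each piece. This adds at most $C$ knots, adds at most $Ct$ to $Q$, and gives (i). Properties (ii) and (iii) follow from Steps 1 and 2.
\end{proof}

\begin{lem}\label{smooth}
Let $0<\theta\le\theta_0:=1/(4C_0)$. There are a continuous spline $S^*$ on $I$ and a number $0\le s\le C\eta$ such that $S^*=g+s$ at the ends of the pieces, $\#S^*\le n+C$, and
\[
Q(S^*)\le\Lambda-tn+Ct(1+\theta n),\qquad\|S^*-g\|_{H^1(I)}^2\le C\theta^{-3}n^{-2k}.
\]
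\end{lem}
\begin{proof}
Take $S$ from Lemma \ref{local}, and put $e=S-g$, $r=\theta h$ and $\rho=\theta^2r$. Note that $Q(S)\le G(n)+Ct\le C\Phi(\eta)$.

\noindent\textbf{Step 1:} In each piece, group the knots into maximal clusters in which consecutive knots are at distance at most $3r$. By (ii), a cluster has at most $C_0$ knots, so it spans an interval $[\alpha,\alpha']$ of length at most $3C_0r$. The windows $[\alpha-r,\alpha'+r]$ are disjoint and lie in the interior of the piece. By (iii) and Lemma \ref{poly}(c),
\begin{equation}\label{regular}
|e|+r|e'|\le C\eta
\end{equation}
outside the intervals $[\alpha,\alpha']$. If $p$ and $q$ are the polynomials on the left and right of a cluster, then $p-g$ and $q-g$ obey the same bound on its whole window.

\noindent\textbf{Step 2:} There are four kinds of cluster.

(a) \emph{At least $k+2$ knots.} Apply Lemma \ref{repair} with $A=C\eta$. Afterwards \eqref{regular} holds on the window, and $Q$ has increased by at most $Cr\Phi(\eta)$.

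(b) \emph{At most $k$ knots.} Make no change. Lemma \ref{poly}(d) gives \eqref{regular} on $[\alpha,\alpha']$.

(c) \emph{Exactly $k+1$ knots and $\alpha'-\alpha\ge\rho$.} Make no change. Lemma \ref{poly}(d) with $i=0$ gives $|e|\le C\eta$ on $[\alpha,\alpha']$. With $i=1$ and radius $\min\{r,(\alpha'-\alpha)/2\}$, it then gives $|e'|\le C\eta/(\alpha'-\alpha)$ there. So $\int_\alpha^{\alpha'}|e'|^2\le C\eta^2/\rho$.

(d) \emph{Exactly $k+1$ knots and $\alpha'-\alpha<\rho$.} Replace $S$ on $Y=[\alpha,\alpha+\rho]$ by the join $R$ of $p$ and $q$ with $y_0=\alpha$ and $y_k=\alpha+\rho$. Then $|R-g|\le C\eta$ on $Y$ and $\int_Y|(R-g)'|^2\le C\eta^2/\rho$.

The resulting spline $\tilde S$ is continuous and has no more knots than $S$. It satisfies $|\tilde S-g|\le C\eta$. There are at most $Cn$ clusters, so
\[
\int_I|(\tilde S-g)'|^2\le C\eta^2/r^2+Cn\eta^2/\rho\le C\theta^{-3}n^{-2k}.
\]

\noindent\textbf{Step 3:} A join in case (d) may dip below the obstacle, so we take $S^*=\tilde S+s$ with $s=C_1\theta\eta$. To choose $C_1$, consider such a cluster and put $e_-=(p-g)(\alpha)$ and $e_+=(q-g)(\alpha')$. Within distance $2\theta r$ of $\alpha$, Step 1 gives
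\[
p-g=e_-+O(\theta\eta),\qquad q-g=e_++O(\theta\eta).
\]
Let $\chi$ be the join of the constants $0$ and $1$. Its derivative is a multiple of a B-spline of degree $k-1$, so $0\le\chi\le1$. Since $R-p$ depends linearly on $q-p$, the bound on the coefficients in \eqref{join} gives
\[
R-g=(1-\chi)e_-+\chi e_++O(\theta\eta)\quad\text{on }Y.
\]
Let $Z=(\alpha-\theta r,\alpha)$ if $e_-\le e_+$, and $Z=(\alpha',\alpha'+\theta r)$ otherwise. For a large constant $C_1$,
\[
e(z)\le(S^*-g)(y)\le C\eta\qquad\text{for }y\in Y,\ z\in Z.
\]
By (P1), $P\big(y,(S^*-g)(y)\big)\le C\Phi(\eta)+CP(z,e(z))$. Average over $z$, integrate over $y$, and use $|Y|=\theta|Z|$:
\[
Q(S^*;Y)\le C\rho\Phi(\eta)+C\theta\,Q(S;Z).
\]
The intervals $Z$ are disjoint. Outside the intervals $Y$, adding $s$ raises $P$ by at most $C\theta\Phi(\eta)$, by (P3). Including the changes in case (a), we obtain
\[
Q(S^*)\le Q(S)+Cnr\Phi(\eta)+C\theta Q(S)+C\theta\Phi(\eta)\le Q(S)+C\theta\Phi(\eta).
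\]
Since $\Phi(\eta)\asymp nt$, the lemma follows.
\end{proof}

We now return to the full energy. The unknown number $\Lambda$ cancels between \eqref{dual} and Lemma \ref{smooth}, and this gives the main estimate for both methods.

\begin{lem}\label{key}
Every near-minimizer $v=\zeta U$ satisfies
\[
\|v'-u'\|^2\le C\big(\vep^{3/2}+m^{-2k}\big),\qquad\out\le Cm\big(1+\vep^{3/2}m^{2k}\big).
\]
\end{lem}
\begin{proof}
Take $n=N-\lceil m/2\rceil$ and $\theta=\theta_0m/N$. Then $n\asymp N$, and
\[
t\asymp N^{-1}\Phi(N^{-k-1})=\big(N^{k+2}+\vep N^{2k+3}\big)^{-1}.
\]
By \eqref{m}, $t\le Cm^{-2k-1}$ always, and $t\asymp m^{-2k-1}$ if $m<N$.

Divide each piece of $\Omega\setminus I$ into $\lceil c_0m\rceil$ equal parts, and let $T$ consist of the upper interpolants. Put $V=S^*$ on $I$ and $V=T+s$ elsewhere. This spline is continuous. It has at most $n+C+Cc_0m\le N-k$ knots if $c_0$ is small and $N$ is large, because $m\ge\sqrt N$. Since $2k\ge3$ and $m\le N$,
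\[
\|V-g\|_{H^1(\Omega)}^2\le C(N/m)^3N^{-2k}+Cm^{-2k}\le Cm^{-2k}.
\]
Also $V\ge g$ outside $I$. So \eqref{layer} and Lemma \ref{smooth} give
\[
\mathcal E(V)\le\Lambda-tn+Ctm+C\big(\vep^{3/2}+m^{-2k}\big).
\]
On the other hand, $U$ has at most $N-\out$ knots in $I$, and \eqref{dual} gives
\[
\mathcal E(U)\ge\frac12\|v'-u'\|^2+\Lambda-t(N-\out).
\]
Insert both bounds in \eqref{compare}, and use $N-n\le m$ and $tm\le Cm^{-2k}$. The result is
\[
\frac12\|v'-u'\|^2+t\,\out\le C\big(\vep^{3/2}+m^{-2k}\big).
\]
This proves the first claim, and the second when $m<N$. If $m=N$, the second is trivial.
\end{proof}

\subsection{Method 1}
Here $\vep=0$ and $m=N^{(k+2)/(2k+1)}$. Lemma \ref{key} limits the number of neurons in the free region, and we arrive at the following theorem.

\begin{thm}\label{thm1}
Assume \textup{(A)}, and let $k\ge2$ and $N\ge N_*$. Every near-minimizer $v$ of Method 1 satisfies
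\[
\|v-u\|_{H^1(\Omega)}\asymp N^{-\frac{k(k+2)}{2k+1}},\qquad\out\asymp N^{\frac{k+2}{2k+1}},
\]
and $\|v-u\|_{L^1(\Omega)}\ge cN^{-(k+1)(k+2)/(2k+1)}$.
\end{thm}
\begin{proof}
Lemma \ref{key} gives $\|v'-u'\|\le Cm^{-k}$ and $N_0\le\out\le Cm$. The two lower bounds for the error then follow from \eqref{saturation}. The upper bound for the error and \eqref{saturation} give $\out\ge N_0\ge cm$.
\end{proof}

By \eqref{best}, the error exceeds that of the best network above the obstacle by a factor of order $N^{k(k-1)/(2k+1)}$. For large $k$, about half of the order is lost.

\subsection{Method 2}
A positive $\vep$ lowers the price of a knot and releases neurons to the free region. It also creates an error near the free boundary, which a near-minimizer cannot avoid.

\begin{lem}\label{bias}
For $0<\vep\le\vep_0$, every near-minimizer satisfies
\[
\vep^{3/2}\le C\big(\|v'-u'\|^2+m^{-2k}\big).
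\]
\end{lem}
\begin{proof}
Put $E=\|v'-u'\|$. We may assume $E\le\kappa\vep^{3/4}$ for a small fixed $\kappa$.

\noindent\textbf{Step 1:} We free some knots. By \eqref{saturation}, $N_0\ge10k$ and $N_0^{-k}\le CE$. On $K_0$, replace $U$ by $T+\ell$. Here $T$ consists of upper interpolants on $\lfloor N_0/(2k)\rfloor$ equal parts, and $\ell$ is the linear function equal to $U-g$ at the ends of $K_0$. The new spline $U_1$ is continuous and has at most $N-N_0/2+k\le N-4k$ knots. Moreover, $\|U_1-g\|_{H^1(K_0)}\le CE$. Since $u-\phi\ge c$ on $K_0$ and $E$ is small, $U_1$ incurs no penalty there. Hence
\[
\|(\zeta U_1-u)'\|\le CE,\qquad\mathcal E(U_1)\le\mathcal E(U)+CE^2.
\]

\noindent\textbf{Step 2:} Let $\gamma=\min I$, $w_0=w(\gamma)$ and $z=(\phi-v)/\vep$. We have $0\le u-\phi\le C|x-\gamma|^2$, and $v-u$ changes by at most $E|x-\gamma|^{1/2}$ between $\gamma$ and $x$. So for small fixed $c_1$ and $\kappa$,
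\[
|z(x)-z(\gamma)|\le w_0/8\qquad\text{if }|x-\gamma|\le c_1\sqrt\vep .
\]
Let $\psi$ be a symmetric hat function of height $\nu\vep$ on an interval of length $c_1\sqrt\vep$, where $\nu\max\zeta\le w_0/8$.

If $z(\gamma)\ge w_0/2$, place the hat immediately to the left of $\gamma$ and put $U_2=U_1+\psi$. The last term in \eqref{split} decreases by at least $\beta_1(w_0/4)\int\zeta\psi\ge c\nu\vep^{3/2}$.

If $z(\gamma)<w_0/2$, place the hat immediately to the right of $\gamma$ and put $U_2=U_1-\psi$. Then $Q$ decreases by at least $\int\big(\lambda-\beta_1(3w_0/4)\big)\zeta\psi$. This is also at least $c\nu\vep^{3/2}$, because $\lambda(\gamma)=\beta_1(w_0)$ and $\vep_0$ is small.

In both cases the gradient term increases by at most $CE^2+C\nu^2\vep^{3/2}$. For a small fixed $\nu$, we get $\mathcal E(U_2)\le\mathcal E(U)+CE^2-c\vep^{3/2}$. The hat adds at most $3k$ knots, so \eqref{compare} applies to $U_2$ and proves the lemma.
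\end{proof}

Together with Lemma \ref{key}, this determines the error for every small $\vep$.

\begin{thm}\label{thm2}
Assume \textup{(A)}, and let $k\ge2$, $N\ge N_*$ and $0<\vep\le\vep_0$. With $m$ as in \eqref{m}, every near-minimizer $v$ of Method 2 satisfies
\begin{equation}\label{rate}
\|v-u\|_{H^1(\Omega)}\asymp\vep^{3/4}+m^{-k}.
\end{equation}
In particular,
\[
\|v-u\|_{H^1(\Omega)}\ge cN^{-\frac{3k(2k+3)}{10k+3}},
\]
and this order is attained at $\vep=\vep_N:=N^{-4k(2k+3)/(10k+3)}$. For $\vep\le\vep_N$ we also have $\out\asymp m$.
\end{thm}
\begin{proof}
The upper bound in \eqref{rate} is in Lemma \ref{key}. Let $L$ be twice the constant in Lemma \ref{bias}. If $\vep^{3/2}\ge Lm^{-2k}$, that lemma gives the lower bound. Otherwise Lemma \ref{key} gives $\out\le Cm$, and the lower bound follows from \eqref{saturation}.

Since $k\ge2$, we have $N^{-k-1}\le\vep_N\le N^{-2}$. At $\vep=\vep_N$, therefore, $m\asymp N^{3(2k+3)/(10k+3)}$ and the two terms in \eqref{rate} are comparable. The first increases with $\vep$ and the second does not, so this order is the smallest. For $\vep\le\vep_N$ we have $\vep^{3/4}\le Cm^{-k}$, and $\out\asymp m$ follows as in Theorem \ref{thm1}.
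\end{proof}

\subsection{A modified objective function}
The loss can be removed by changing the objective. For a weight $\mu\ge0$, consider
\[
J^\mu(v)=J(v)+\int_\Omega\mu\,(\phi-v)^+\dif x .
\]
With a large constant $\mu$, this is the exact penalty studied in \cite{TSFO}. The weight $\lambda^+=(-\phi''-f)^+$, which is known from the data, occurs in the classical bounded penalization \cite[Chapter IV]{KS}. Both choices have $u$ as their minimizer in $H_0^1(\Omega)$, but they give different rates over networks.

\begin{thm}\label{thm3}
Assume \textup{(A)}, let $k\ge2$, and let $N$ be large. Let $v=\zeta U$, $U\in\Sigma_N$, satisfy $J^\mu(v)\le\inf_{V\in\Sigma_N}J^\mu(\zeta V)+N^{-2k}$.

\textup{(a)} If $\mu=\lambda^+$, then $\|v-u\|_{H^1(\Omega)}\asymp N^{-k}$.

\textup{(b)} If $\mu$ is a fixed constant larger than $\max_I\lambda$, then
$\|v-u\|_{H^1(\Omega)}\asymp N^{-k(k+2)/(2k+1)}$. Here the constants and the threshold for $N$ may depend on $\mu$.
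\end{thm}
\begin{proof}
By \eqref{identity},
\begin{align*}
J^\mu(v)-J(u)={}&\frac12\|v'-u'\|^2+\int_I\big[\lambda(v-\phi)^++(\mu-\lambda)(\phi-v)^+\big]\dif x\\
&+\int_{\Omega\setminus I}\mu(\phi-v)^+\dif x ,
\end{align*}
and all terms are nonnegative. We take $g=u/\zeta$.

(a) Divide each piece into $\lfloor cN\rfloor$ equal parts. Use lower interpolants on $I$ and upper interpolants elsewhere. For this continuous spline both integrals vanish, and the gradient term is at most $CN^{-2k}$. Lemma \ref{closure} now gives $\|v'-u'\|^2\le CN^{-2k}$. The lower bound is \eqref{best}.

(b) The identity has the form \eqref{split} with $P=\zeta\big(\lambda e^++(\mu-\lambda)(-e)^+\big)$. Properties (P1)--(P3) hold with $\Phi(e)=|e|$, and Section \ref{price} uses nothing else about $P$. The integral over $\Omega\setminus I$ is nonnegative and vanishes for splines that lie above $g$ there. So the proofs of Lemma \ref{key} and Theorem \ref{thm1} apply with $\vep=0$.
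\end{proof}

\section{An example}
The first test problem of \cite{ZHH} has $\Omega=(-2,2)$, $f=0$, $\phi=1-x^2$ and $k=2$. Its contact set is $I=[-2+\sqrt3,\,2-\sqrt3]$, and $\lambda=2$. Assumption (A) holds for every analytic cutoff, for instance $\zeta=4-x^2$. Table \ref{table} lists the orders proved above. They are asymptotic statements, and we do not compare them with the gradient descent experiments of \cite{ZHH}, which use $N\le80$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Scheme & Exact order of the $H^1$ error\\
\hline
Best approximation & $N^{-2}$\\
\hline
Method 1 & $N^{-8/5}$\\
\hline
Method 2, $0<\vep\le N^{-3}$ & $N^{-8/5}$\\
Method 2, $N^{-3}\le\vep\le N^{-56/23}$ & $N^{-14/5}\vep^{-2/5}$\\
Method 2, $\vep=N^{-56/23}$ & $N^{-42/23}$\\
Method 2, $N^{-56/23}\le\vep\le\vep_0$ & $\vep^{3/4}$\\
\hline
Exact penalty, $\mu=2$ & $N^{-2}$\\
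Exact penalty, fixed $\mu>2$ & $N^{-8/5}$\\
\hline
\end{tabular}
\medskip
\caption{Orders for $\mathrm{ReLU}^2$ networks.}\label{table}
\end{table}

The contact set occupies less than $14\%$ of the domain, and the solution there is simply the obstacle. Yet Method 1 places all but $O(N^{4/5})$ of its neurons in it. For Method 2, the choice $\vep\asymp1/N$ from the analysis in \cite{ZHH} gives the order $N^{-3/4}$. Decreasing $\vep$ improves the order until $\vep$ reaches $N^{-56/23}$. Below that value the order deteriorates to that of Method 1.

\section{Conclusion}
For one-dimensional problems satisfying (A), we determined the exact $H^1$ order of both schemes of \cite{ZHH} at their global near-minimizers, for every $\mathrm{ReLU}^k$ activation with $k\ge2$. Neither reaches the order $N^{-k}$ of best approximation. A more accurate minimization of the same objectives cannot close this gap, whereas the exact penalty with weight $(-\phi''-f)^+$ does. Our results do not address whether a given training algorithm finds a near-minimizer. The proofs also rely on changing a network on one interval while keeping it fixed elsewhere, so they do not extend directly to two dimensions.

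\end{document}
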